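# Optimal Coresets of Jensen–Shannon Kernel Density Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of coresets for kernel density estimates under the Jensen–Shannon kernel. The data are histograms over $d$ words with at most $s$ nonzero entries each, and the queries are arbitrary histograms. Let $\Lambda=\ln(e\min\{d,1/\varepsilon^2\}/s)$. For a constant bandwidth parameter $\alpha\ge1$ and $\Lambda\le s\le\min\{d,1/\varepsilon^2\}$, the worst-case size is $\Theta(\sqrt s\,\Lambda^{3/2}/\varepsilon)$.

The case $s=d$ gives $\Omega(\sqrt d/\varepsilon)$, where only $\Omega(1/\varepsilon)$ was known. For sparse data the dimension drops out: $O(\frac{\sqrt s}{\varepsilon}\log^{3/2}\frac1\varepsilon)$ points suffice at every bandwidth, and the exponent $3/2$ cannot be lowered. In contrast, the Hellinger kernel needs $\Omega(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ points already for $s=2$, although the two underlying divergences agree up to constant factors.

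## 1 Introduction

Documents are often modeled as normalized word counts, that is, as points of the simplex $\Delta^d=\{x\in\mathbb R^d_{\ge0}\mid\sum_ix_i=1\}$. Given a kernel $K$, a corpus $P\subset\Delta^d$ (repetitions allowed) has the kernel density estimate $\mathrm{KDE}_P(x)=\frac1{|P|}\sum_{p\in P}K(x,p)$. For $0<\varepsilon\le1/2$, a subset $Q\subset P$ is an *$\varepsilon$-KDE coreset* if
$$\sup_{x\in\Delta^d}|\mathrm{KDE}_P(x)-\mathrm{KDE}_Q(x)|\le\varepsilon .$$
In a *weighted* coreset, the coefficients $1/|Q|$ are replaced by arbitrary real numbers.

Phillips and Tai [15] obtained coresets of size $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$ for the Jensen–Shannon (JS) and Hellinger kernels, with text as the motivation. Their lower bound does not cover these two kernels. Moreover, $d$ is the size of the vocabulary, and once $d\ge1/\varepsilon^2$ their upper bound is no better than random sampling.

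A single document, however, uses few words. Call $P$ *$s$-sparse* if each of its points has at most $s$ nonzero entries. We ask how far the bound of [15] can be improved in terms of $s$, $d$ and $\varepsilon$. The difficulty is that queries, such as topics or averages of documents, need not be sparse.

### 1.1 Background on Information Kernels and Discrepancy

**Information kernels.** Both kernels have the form $K(x,p)=\exp(-\alpha\,\mathtt d(x,p))$. With $H(x)=-\sum_ix_i\ln x_i$, the divergences are
$$\mathtt d_{\rm JS}(x,p)=H\!\left(\tfrac{x+p}2\right)-\tfrac{H(x)+H(p)}2,\qquad \mathtt d_{\rm H}(x,p)=\sum_i(\sqrt{x_i}-\sqrt{p_i})^2 .$$
Unless stated otherwise, $K$ is the JS kernel. Define
$$\kappa(a,b)=\tfrac a2\ln(1+b/a)+\tfrac b2\ln(1+a/b),\qquad\kappa(a,0)=\kappa(0,b)=0 .$$
Then
$$K(x,p)=2^{-\alpha}\exp\Big(\sum_i\kappa(\alpha x_i,\alpha p_i)\Big).\tag{1}$$

**A lifting map.** The JS divergence is a squared Hilbert distance [8, 9]. We use the space $\mathcal H=L^2((0,\infty),dt/(2t^2))$ and the functions $f_a(t)=1-e^{-ta}$. They satisfy $\langle f_a,f_b\rangle=\kappa(a,b)$, since both sides vanish on the axes and have mixed derivative $1/(2(a+b))$.

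In particular $\|f_a\|^2=a\ln2$, so $\kappa(a,b)\le\sqrt{ab}\ln2$. Together with $\|\partial_af_a\|^2=1/(4a)$ and $\mathtt d_{\rm JS}(x,p)=\frac12\sum_i\|f_{x_i}-f_{p_i}\|^2$, this gives the familiar comparison
$$\tfrac{\ln2}2\,\mathtt d_{\rm H}\le\mathtt d_{\rm JS}\le\tfrac12\,\mathtt d_{\rm H}.\tag{2}$$

**Discrepancy and halving.** A coloring $\chi:P\to\{\pm1\}$ is *balanced* if $|\sum_p\chi(p)|\le1$. Let $\mathsf{disc}(P)$ be the minimum of $\sup_x|\sum_p\chi(p)K(x,p)|$ over balanced colorings. Keeping only the larger color class changes the KDE by $O((1+\mathsf{disc}(P))/|P|)$.

Suppose every subset of size $n>k$ has discrepancy at most $f(n)$, where $f\ge1$ is nondecreasing. Repeated halving [5, 14] then leaves at most $k$ points, with error
$$O\Big(\sum_{j\ge0}\frac{f(2^jk)}{2^jk}\Big).\tag{3}$$
For every $f$ used below, this is $O(f(k)/k)$.

### 1.2 Known Results on Coresets for Information Kernels

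| Paper | Coreset size | Kernels |
|---|---|---|
| Lopez-Paz et al. [12] | $O(1/\varepsilon^2)$ | both |
| Phillips and Tai [15] | $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$ | both, constant $\alpha$ |
| Bozzai and Rothvoss [4] | $O(\sqrt{d\log(2\max\{1,\alpha\})}/\varepsilon)$ | both |
| Tai [17], Cohen [6] | $O(1/\varepsilon)$ | Hellinger, constant $d$ |
| Phillips [14] | $\Omega(1/\varepsilon)$ | both |

**Upper bounds.** The method of [15] applies Banaszczyk's theorem [1] to the lifted points and takes a union bound over a grid of queries. Karnin and Liberty [10] avoided the grid for analytic kernels on bounded domains. Bozzai and Rothvoss [4], the work closest to ours, avoided it by chaining. Tai [17] treated the Gaussian kernel in constant dimension, and Cohen [6] noted that this covers the Hellinger kernel. None of these bounds improves for sparse data.

**Lower bounds.** The $\Omega(\sqrt d/\varepsilon)$ bound of [15] is proved for rotation- and shift-invariant kernels. Bozzai and Rothvoss point out that nothing beyond $\Omega(1/\varepsilon)$ was known for the JS or Hellinger kernel.

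### 1.3 Our Results

The table lists worst-case sizes for $\alpha=1$. The last two rows allow any $d$, and $\tilde\Theta$ hides logarithmic factors.

| Kernel | Data | Size |
|---|---|---|
| JS | $s$-sparse, $\Lambda\le s\le\min\{d,\varepsilon^{-2}\}$ | $\Theta(\sqrt s\,\Lambda^{3/2}/\varepsilon)$ |
| JS | arbitrary | $\Theta(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ |
| Hellinger | $2$-sparse | $\Theta(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$ |
| JS | Zipf decay with exponent $\gamma>1$ | $\tilde\Theta(\varepsilon^{-2\gamma/(2\gamma-1)})$ |
| JS | uniform on $s$ words, $s$ constant | $\Theta(\frac1\varepsilon\log\frac1\varepsilon\,(\log\log\frac1\varepsilon)^{s-1})$ |

The first row is the main result, proved in Sections 2 and 3. If also $\Lambda\ge\sqrt{\ln(1/\varepsilon)}$, it holds for all $\alpha\ge1$ with absolute constants. Section 4 derives the other rows.

**Our approach and context.** Suppose a query spreads its mass over $m$ words, each of frequency $1/s$ in the documents that contain it. The total influence of these words is $m\,\kappa(1/m,1/s)\approx\log(m/s)$. For the Hellinger kernel it is about $\sqrt{m/s}$. This is what separates the two kernels.

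For the upper bound we change the factorization of $K$, shifting weight from queries to data on the features that detect rare words. Sparse data barely notice the shift, while the set of lifted queries becomes much smaller. Tai [17] used an asymmetric factorization of the Gaussian kernel for a different purpose, namely decay in space.

For the lower bound, each document combines a private topic with a short shared header. The topics contribute $\sqrt s$, the header contributes $\sqrt\Lambda$, and spreading the query over many topics contributes $\Lambda$. A pigeonhole step in the manner of Kővári, Sós and Turán [11] makes the three factors multiply.

## 2 Upper Bound for JS Coresets

Fix $P\subset\Delta^d$ of size $n\ge2$, and let $T=\min\{d,n\}$. We assume that for some $s\in[1,T]$,
$$\sum_i\min\{1,T\alpha p_i\}\le s\quad\text{for all }p\in P.\tag{4}$$
An $s$-sparse set satisfies (4) for every $\alpha$. Put $L=\ln(eT/s)$ and $\sigma=sL$, so that $s\le\sigma\le T$.

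We use Banaszczyk's theorem in the following form.

**Lemma 1.** *Suppose $K(x,p)=\langle u_x,v_p\rangle$ for $x\in X$ and $p\in P$, with $\|v_p\|\le2$. Let $g$ be a standard Gaussian vector in the span of the $v_p$. Then some balanced coloring satisfies*
$$\sup_{x\in X}\Big|\sum_p\chi(p)K(x,p)\Big|=O\Big(1+\mathbb E\sup_{x\in X}|\langle g,u_x\rangle|\Big).$$

*Proof.* By [1], vectors of norm at most $1/5$ have a signed sum in any closed convex set of Gaussian measure at least $1/2$. Apply this to the vectors $(v_p,1)/12$ and to a ball of the seminorm $(y,t)\mapsto|t|+\sup_x|\langle y,u_x\rangle|$, whose radius is twice the Gaussian mean of the seminorm. This bounds both the discrepancy and $|\sum_p\chi(p)|$. Then flip signs until the coloring is balanced. Each flip costs at most $2$. ∎

To build the factorization, define the weight
$$W(t)=\begin{cases}1&t<\sigma,\\ 1+\min\{t,T\}/\sigma&t\ge\sigma.\end{cases}$$
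Set $\phi(b)=f_b\sqrt W$ and $\psi(a)=f_a/\sqrt W$, so that $\langle\psi(a),\phi(b)\rangle=\kappa(a,b)$. In $\mathcal H^d$, let $\Phi_p=(\phi(\alpha p_i))_i$, and let $\Psi(z)=(\psi(z_i))_i$ for $z\in\mathbb R^d_{\ge0}$. Finally, let
$$D(x)=\sum_i\min\{\alpha x_i,1/\sigma\}.$$

**Lemma 2.** *For $p\in P$ and $x\in\Delta^d$,*
$$\|\Phi_p\|^2\le\alpha\ln2+1,\qquad\|\Psi(\alpha x)\|^2\le\alpha\ln2-D(x)/12 .$$

*Proof.* Use $f_b(t)\le\min\{1,tb\}$, split the integral at $T$, and note that $\ln(T/\sigma)\le L-1$. This gives
$$\|\phi(b)\|^2-b\ln2=\frac1{2\sigma}\int_\sigma^\infty f_b(t)^2\,\frac{\min\{t,T\}}{t^2}\,dt\le\frac{(L-1)+2}{2\sigma}\min\{1,Tb\}\le\frac{\min\{1,Tb\}}s .$$
Summing over coordinates and applying (4) proves the first bound.

Since $W\ge2$ on $[\sigma,\infty)$,
$$a\ln2-\|\psi(a)\|^2\ge\frac14\int_{\max\{\sigma,1/a\}}^\infty\frac{(1-1/e)^2}{t^2}\,dt\ge\frac{\min\{a,1/\sigma\}}{12}.$$
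Summing proves the second. ∎

Let $\Pi$ be the orthogonal projection onto the span of the $\Phi_p$, and let $G$ be a standard Gaussian vector in that span. For $M\ge1$, define
$$Y_M=\Big\{\Pi\Psi(z)\ \Big|\ z\ge0,\ \sum_iz_i\le M\Big\}.$$
The next lemma is where the dimension disappears.

**Lemma 3.** $\ \mathbb E\sup_{y\in Y_M}\langle G,y\rangle\le5M\sqrt s\,L^{3/2}$.

*Proof.* Let $V=\sqrt s\,L$. We have $\|\psi'(a)\|^2=\frac12\int_0^\infty e^{-2ta}W(t)^{-1}dt$. On the intervals $[0,\sigma]$, $[\sigma,T]$ and $[T,\infty)$, the factor $1/W$ is at most $1$, $\sigma/t$ and $\sigma/T$ respectively. Hence
$$\|\psi'(a)\|^2\le\frac1{4a},\qquad\|\psi'(a)\|^2\le\frac{\sigma L}2+\frac\sigma{4aT}\le V^2\max\Big\{1,\frac1{aT}\Big\}.\tag{5}$$
Write $G=(G_i)_i$ and $g_i(a)=\langle G_i,\psi'(a)\rangle$. Then
$$\langle G,\Pi\Psi(z)\rangle=\sum_i\int_0^{z_i}g_i(a)\,da .$$
We split these integrals at $a=1/T$.

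*The range $a\le1/T$.* Here (5) gives $\int_0^a\|\psi'\|\le2V\sqrt{a/T}$. If $T=d$, this range contributes at most $\sum_i\int_0^{1/d}|g_i(a)|\,da$, whose mean is at most $2V$. If $T=n$, the contribution is the inner product of $G$ with a vector of norm at most $2V\sqrt{M/n}$, and $\mathbb E\|G\|\le\sqrt n$. In both cases the expected supremum is at most $2V\sqrt M$.

*The range $a>1/T$.* With $\theta=2V\sqrt L$, the contribution is at most
$$\theta M+\sum_i\int_{1/T}^\infty(g_i(a)-\theta)_+\,da ,$$
which does not depend on $z$. Fix $a$, and let $\nu_i$ be the variance of $g_i(a)$. By (5), $\nu_i\le\min\{V^2,1/(4a)\}$. The copies of $\psi'(a)$ in the $d$ blocks of $\mathcal H^d$ are orthogonal and $\Pi$ has rank at most $n$, so $\sum_i\nu_i\le TV^2$. The Gaussian tail bound gives
$$\mathbb E(g_i(a)-\theta)_+\le\frac{\nu_i}\theta e^{-\theta^2/(2\nu_i)}\le\frac{\nu_i}\theta e^{-L}e^{-\theta^2a}.$$
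Summing over $i$ and integrating over $a$ yields at most $TV^2e^{-L}/\theta^3\le\sqrt s$.

The total is at most $2V\sqrt M+\theta M+\sqrt s\le5M\sqrt s\,L^{3/2}$. ∎

**Theorem 4.** *Under (4),*
$$\mathsf{disc}(P)=O(\max\{1,\alpha\}\sqrt s\,L^{3/2}).$$
*If $P$ is $s$-sparse, then for every $\alpha>0$ we also have*
$$\mathsf{disc}(P)=O\big(\sqrt{sL}\,(L+\sqrt{\log n})\big).$$
*Both implied constants are absolute.*

*Proof.* Let $\Gamma$ be the lifting map of the Gaussian kernel on the range of $\Pi$, so $\langle\Gamma(y),\Gamma(y')\rangle=e^{-\|y-y'\|^2/2}$. It is $1$-Lipschitz and takes values in a unit sphere. With $y_x=\Pi\Psi(\alpha x)$, define
$$u_x=e^{(\|y_x\|^2-\alpha\ln2)/2}\,\Gamma(y_x),\qquad v_p=e^{(\|\Phi_p\|^2-\alpha\ln2)/2}\,\Gamma(\Phi_p).$$
By (1), $K(x,p)=\langle u_x,v_p\rangle$. By Lemma 2, $\|v_p\|\le\sqrt e$ and $\|u_x\|\le e^{-D(x)/24}$.

Suppose a set $Y'$ is covered by $N$ translates of a set $Y$. The Sudakov–Fernique inequality on each translate, followed by Gaussian concentration [18], gives
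$$\mathbb E\sup_{y\in Y'}|\langle g,\Gamma(y)\rangle|\le1+2\,\mathbb E\sup_{y\in Y}\langle G,y\rangle+\sqrt{2\ln N}.\tag{6}$$
Every $y_x$ lies in $Y_{\max\{1,\alpha\}}$. The first bound therefore follows from Lemmas 1 and 3, using (6) with $N=1$.

For the second bound, discard the queries with $K(x,p)<1/n$ for all $p$, since they have discrepancy at most $1$. By (2), each remaining $x$ has some $p\in P$ with
$$|\sqrt{\alpha x_i}-\sqrt{\alpha p_i}|\le\sqrt{3\ln n}\quad\text{for all }i.$$
Only the at most $ns\le n^2$ words that occur in $P$ affect $y_x$, because $\Pi$ annihilates the other blocks.

For an integer $M\ge1$, consider the remaining queries with $M-1\le D(x)<M$. Call a word of $P$ *heavy* if $\alpha x_i>1/\sigma$. Fewer than $M\sigma$ words are heavy, and the values $\alpha x_i$ on the other words of $P$ sum to less than $M$.

On each heavy word, round $\sqrt{\alpha x_i}$ to a multiple of $1/(n\sqrt s)$. There are $n^{O(1)}$ possibilities for a word and its rounded value. By (5), $\|\psi(a)-\psi(a')\|\le|\sqrt a-\sqrt{a'}|$, so the rounding moves $y_x$ by at most $n^{-1/2}$. These $y_x$ are thus covered by $n^{O(M\sigma)}$ translates of $Y_M+n^{-1/2}\mathbb B$, where $\mathbb B$ is the unit ball in the range of $\Pi$. The ball adds at most $1$ to the bound of Lemma 3. Summing (6) over $M$,
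$$\mathbb E\sup_x|\langle g,u_x\rangle|\le\sum_{M\ge1}e^{-(M-1)/24}\,O\big(M\sqrt s\,L^{3/2}+\sqrt{MsL\log n}\big).$$
Lemma 1 completes the proof. ∎

**Corollary 5.** *Let $s\le\min\{d,1/\varepsilon^2\}$. For constant $\alpha$, every $s$-sparse $P\subset\Delta^d$ has an $\varepsilon$-KDE coreset of size $O(\sqrt s\,\Lambda^{3/2}/\varepsilon)$. Uniformly over all $\alpha>0$, it has one of size*
$$O\Big(\frac{\sqrt{s\Lambda}}\varepsilon\big(\Lambda+\sqrt{\log(1/\varepsilon)}\big)\Big)=O\Big(\frac{\sqrt s}\varepsilon\log^{3/2}\frac1\varepsilon\Big).$$

*Proof.* For the first claim, let $k=\lceil C\sqrt s\,\Lambda^{3/2}/\varepsilon\rceil\ge s$. Then $\ln(e\min\{d,k\}/s)=O(\Lambda+\log C)$. By (3) and Theorem 4, the error is $O(\varepsilon\,C^{-1}\log^{3/2}C)$, which is at most $\varepsilon$ for a large constant $C$.

For the second claim, let $k$ be $C$ times the stated size. If $\Lambda\ge\sqrt{\ln(1/\varepsilon)}$ or $d\le1/\varepsilon^2$, the same estimate on $\ln(e\min\{d,k\}/s)$ holds, and we use the second bound of Theorem 4. In the remaining case the estimate holds when $k\le1/\varepsilon^2$. When $k>1/\varepsilon^2$, sampling [12] already gives size $O(k)$. ∎

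**Implementation.** The Gram–Schmidt walk [2] needs only the inner products $\langle v_p,v_q\rangle=2^{-\alpha}e^{\langle\Phi_p,\Phi_q\rangle}$, and each exponent is a sum of at most $s$ one-dimensional integrals. The walk returns an $O(1)$-subgaussian signed sum. By Talagrand's comparison inequality [18], this sum meets the bound of Lemma 1 in expectation. So, given these integrals, a coreset with expected error $O(\varepsilon)$ can be found in randomized polynomial time.

## 3 Lower Bound for JS Coresets

For $\alpha\ge1$, the map $p\mapsto(1-1/\alpha,\,p/\alpha)$ divides both divergences by $\alpha$. At the cost of one extra word in every document and query, we may therefore take $\alpha=1$.

We need a standard embedding of $\ell_2$ into $\ell_1$ by signs (see [16]).

**Lemma 6.** *There is an integer $C_0$ such that for every $r\ge1$ and $R=C_0r$, some $A\in\{\pm1\}^{R\times r}$ satisfies $\|A\|\le2\sqrt R$ and $\frac1R\|Az\|_1\ge\frac12\|z\|$ for all $z$.*

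*Proof.* Choose $A$ at random. For large $C_0$, the norm bound holds with probability at least $1/2$ [18], and then $z\mapsto\frac1R\|Az\|_1$ is $2$-Lipschitz. For a fixed unit $z$, this quantity is an average of $R$ independent $O(1)$-subgaussian variables, each with mean at least $1/\sqrt3$ by Khintchine's inequality. So it is below $0.55$ with probability $e^{-\Omega(R)}$. Take a union bound over a $\frac1{40}$-net of size at most $81^r$. ∎

**Construction.** Fix positive integers $r,\ell,B$. Let $A$ and $A'$ be the matrices of Lemma 6 for $r$ and $\ell$, with $R=C_0r$ and $R'=C_0\ell$ rows. Write $A_i\in\mathbb R^r$ for the $i$th row of $A$. The vocabulary consists of:

- *topic words* $(\tau,i,\pm1)$, for $\tau\in[B]$ and $i\in[R]$;
- *header words* $(j,\pm1)$, for $j\in[R']$;
- a *filler* word used only by documents, and a *spare* word used only by queries.

Fix masses $0<b\le1/(2R)$ and $0<b'\le1/(2R')$. For $(\tau,u,v)\in[B]\times[r]\times[\ell]$, the document $p_{\tau uv}$ puts mass $b$ on each word $(\tau,i,A_{iu})$, mass $b'$ on each word $(j,A'_{jv})$, and any remaining mass on the filler. Let $p_*$ be the document consisting of the filler alone.

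**Lemma 7.** *Let $m$ be an integer with $R\le m\le2^{-R'}BR/192$. Let*
$$E(x)=Z_*K(x,p_*)+\sum_{\tau,u,v}Z_{\tau uv}K(x,p_{\tau uv}),$$
*where the coefficients are real and $|Z_{\tau uv}|\ge\zeta$ for at least half of the triples. Then, with an absolute constant,*
$$\sup_x|E(x)|=\Omega\big(\zeta\sqrt{r\ell}\,\ln(1+mb)\ln(1+R'b')\big).$$

*Proof.* *The queries.* Put $a=1/(200m)$ and $a'=1/(200R')$. Let $k_1=\kappa(a,b)/2$, $k_2=\kappa(a',b')/2$ and $\rho=R'k_2$. From $\frac a2\ln(1+b/a)\le\kappa(a,b)\le\sqrt{ab}$ we get
$$Rk_1\le\tfrac1{40},\qquad\rho\le\tfrac1{40},\qquad mk_1\ge\tfrac1{800}\ln(1+mb),\qquad\rho\ge\tfrac1{800}\ln(1+R'b').\tag{7}$$

Take $J\subset[B]\times[R]$ of size $m$, a sign $\eta$, and $\xi\in\{\pm1\}^{R'}$. The query $x_{\eta,\xi}$ puts mass $a$ on $(\tau,i,\eta)$ for each $(\tau,i)\in J$, mass $a'$ on each $(j,\xi_j)$, and the rest on the spare word. Let
$$J_\tau=\{i\mid(\tau,i)\in J\},\qquad w_\tau=k_1\sum_{i\in J_\tau}A_i,\qquad w'=k_2A'^{\mathsf T}\xi .$$
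Counting shared words in (1) gives
$$K(x_{\eta,\xi},p_{\tau uv})=\tfrac12\exp\big(k_1|J_\tau|+\eta\,w_\tau(u)\big)\exp\big(\rho+w'(v)\big).$$
Take the alternating average of $E$ over the four queries $x_{\pm1,\pm\xi}$. The term for $p_*$ cancels. With $\sinh$ applied to each coordinate, we obtain
$$\sup_x|E(x)|\ge\frac12\sum_\tau e^{k_1|J_\tau|+\rho}\,\sinh(w_\tau)^{\mathsf T}Z_\tau h_\xi,\tag{8}$$
where $Z_\tau=(Z_{\tau uv})_{u,v}$ and $h_\xi=\sinh(w')$. We will use that $\|\sinh(w)-w\|\le\|w\|^3$ for $\|w\|\le1$.

*The header.* Since $\|w'\|\le2\rho$, we have $\|h_\xi\|\le3\rho$. For $z\in\mathbb R^\ell$, let $\xi(z)$ be a sign vector of $A'z$. Lemma 6 gives
$$\langle z,h_{\xi(z)}\rangle\ge(\rho/2-8\rho^3)\|z\|\ge\rho\|z\|/4.\tag{9}$$

*The topics.* In at least $B/3$ topics, at least a quarter of the entries of $Z_\tau$ have magnitude at least $\zeta$. For these topics, $\|Z_\tau\|_F\ge\zeta\sqrt{r\ell}/2$.

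Fix such a topic, and consider the $R$ numbers $\|Z_\tau^{\mathsf T}A_i\|$. By the triangle inequality and Lemma 6 applied to each column of $Z_\tau$, their mean is at least
$$\Big(\sum_v\big(\tfrac1R\|AZ_\tau e_v\|_1\big)^2\Big)^{1/2}\ge\tfrac12\|Z_\tau\|_F .$$
Their mean square is $\|AZ_\tau\|_F^2/R\le4\|Z_\tau\|_F^2$. By Cauchy–Schwarz, at least $R/64$ of them are at least $\|Z_\tau\|_F/4$. Call the corresponding pairs $(\tau,i)$ *good*.

*One header for many topics.* There are at least $BR/192$ good pairs and only $2^{R'}$ sign vectors. Hence some $m$ good pairs share the same vector $\xi=\xi(Z_\tau^{\mathsf T}A_i)$. Let $J$ consist of these pairs. By (9),
$$w_\tau^{\mathsf T}Z_\tau h_\xi\ge k_1|J_\tau|\,\rho\,\|Z_\tau\|_F/16 .$$
Also $\|w_\tau\|\le2k_1\sqrt{R|J_\tau|}\le\frac1{20}$, so
$$\|w_\tau\|^3\le8(Rk_1)^2k_1|J_\tau|\le k_1|J_\tau|/200 .$$
Since $\frac1{16}-\frac3{200}\ge\frac1{32}$, every topic satisfies
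$$\sinh(w_\tau)^{\mathsf T}Z_\tau h_\xi\ge k_1|J_\tau|\,\rho\,\|Z_\tau\|_F/32 .$$
Thus the right side of (8) is at least $mk_1\rho\,\zeta\sqrt{r\ell}/128$. Now apply (7). ∎

**Theorem 8.** *Let $\alpha\ge1$, $d\ge2$ and $\Lambda\le s\le\min\{d,1/\varepsilon^2\}$. There is an $s$-sparse $P\subset\Delta^d$ whose $\varepsilon$-KDE coresets all have size $\Omega(\sqrt s\,\Lambda^{3/2}/\varepsilon)$, with an absolute constant. If $d\ge1/\varepsilon^2$, the same holds for weighted coresets.*

*Proof.* Let $\ell=\lceil\Lambda/C_1\rceil$ and $B_0=192\cdot2^{(C_0+1)\ell}$. Choose the constant $C_1\ge4C_0$ so large that
$$\ell B_0=O(e^{\Lambda/2})=O\Big(\sqrt{\min\{d,\varepsilon^{-2}\}/s}\Big).\tag{10}$$
Let $r=\lfloor s/C_2\rfloor$ for a sufficiently large constant $C_2\ge4C_0$, and first suppose $s\ge C_2$.

Take $b=1/(2R)$, $b'=1/(2R')$ and $m=2^\ell R$. Counting the extra word for $\alpha$, each document has at most $C_0(r+\ell)+1\le s$ words. This is where we use $\Lambda\le s$. For any $B\ge B_0$, Lemma 7 gives an error of at least $\zeta\delta$, where $\delta=c\sqrt r\,\ell^{3/2}$ and $c>0$ is absolute. Let $N=\lfloor\delta/(2\varepsilon)\rfloor$.

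*Unweighted coresets.* Take $B=B_0$. By (10), the construction uses $O(\ell B_0r)=O(d/C_2)$ words and has $B_0r\ell=O(\sqrt{r/C_2}/\varepsilon)$ documents. For large $C_2$, these counts are at most $d$ and $N$ respectively. Add copies of $p_*$ until $|P|=N$.

If $|Q|\le N/2$, each $p_{\tau uv}$ has weight $1/N$ in $\mathrm{KDE}_P$, and weight either $0$ or at least $2/N$ in $\mathrm{KDE}_Q$. So Lemma 7 applies with $\zeta=1/N$, and the error is at least $\delta/N\ge2\varepsilon$.

*Weighted coresets.* Take $B=\lfloor N/(r\ell)\rfloor\ge B_0$ and no copies of $p_*$. Then $n=|P|$ lies in $[N/2,N]$. By (10), the number of words is $O(N)=O(\varepsilon^{-2}/\sqrt{C_2})$, which is at most $d$. If $|Q|\le n/2$, then half of the documents are omitted and have coefficient exactly $1/n$ in $\mathrm{KDE}_P-\mathrm{KDE}_Q$. The error is again at least $2\varepsilon$.

*The case $s<C_2$.* Now $\Lambda=O(1)$, and the claim is $\Omega(1/\varepsilon)$. Take one copy of $e_1$ and $N-1$ copies of $e_2$, with $N=\lfloor1/(4\varepsilon)\rfloor$. Any $Q$ of size at most $N/2$ errs by at least $1/(2N)$ at $x=e_1$. If also $d\ge1/\varepsilon^2$, then $\Lambda=O(1)$ forces $\varepsilon=\Omega(1)$, so the weighted claim is trivial. ∎

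## 4 Applications to Specific Kernels and Corpora

**Dense histograms.** Put $s=\min\{d,\lfloor1/\varepsilon^2\rfloor\}$ in Theorem 8. The resulting bound matches those of [4, 12].

**Corollary 9.** *For the JS kernel with constant $\alpha\ge1$ and $d\ge2$, the worst-case coreset size in $\Delta^d$ is $\Theta(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$.*

**The Hellinger kernel.** A variant of the simplex example in [15] shows that sparsity does not help here. Reduce to $\alpha=1$ as before, and let $n=\min\{d-3,\lfloor(20\varepsilon)^{-2}\rfloor\}$. If $n<1$, the two-point example above suffices. Otherwise let $N=\lfloor\sqrt n/(20\varepsilon)\rfloor\ge n$, and let $P$ consist of $e_1,\dots,e_n$ and $N-n$ copies of $p_*$.

Suppose $|Q|\le N/2$. Each $e_i$ has a coefficient of magnitude at least $1/N$ in $\mathrm{KDE}_P-\mathrm{KDE}_Q$, and these coefficients agree in sign on some set $I$ with $|I|\ge n/2$. Compare the query that is uniform on $I$ with the query on the spare word. Their errors differ by at least
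$$e^{-2}\big(e^{2/\sqrt{|I|}}-1\big)|I|/N\ge2e^{-2}\sqrt{n/2}\,/N>2\varepsilon .$$

**Corollary 10.** *For the Hellinger kernel with $\alpha\ge1$ and $d\ge2$, some $2$-sparse set needs coresets of size $\Omega(\min\{\sqrt d/\varepsilon,1/\varepsilon^2\})$.*

**Zipf decay.** Fix $\gamma>1$ and $\alpha=1$. Suppose the $j$th largest entry of every document is at most $j^{-\gamma}$, with no bound on its support. Then (4) holds with $s=\min\{T,O(T^{1/\gamma})\}$. Theorem 4 gives discrepancy $O(n^{1/(2\gamma)}\log^{3/2}n)$, and we apply (3).

For a lower bound, use Lemma 7 with
$$\ell=1,\quad b'=\tfrac12(1+R')^{-\gamma},\quad b=\tfrac12(1+R+R')^{-\gamma},\quad m=\lceil1/b\rceil,\quad B=\lceil192\cdot2^{R'}m/R\rceil .$$
Listing the filler first, then the header words, then the topic words shows that the documents obey the decay condition. There are $n=\Theta(r^\gamma)$ of them. Omitting half causes error $\Omega(\sqrt r/n)=\Omega(n^{1/(2\gamma)-1})$.

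**Corollary 11.** *Under Zipf decay with exponent $\gamma$ and unrestricted $d$, the worst-case JS coreset size is $\Omega(\varepsilon^{-2\gamma/(2\gamma-1)})$ and $O\big((\frac1\varepsilon\log^{3/2}\frac1\varepsilon)^{2\gamma/(2\gamma-1)}\big)$.*

**Very short documents.** Theorem 8 assumes $s\ge\Lambda$. For constant $s$ the answer changes, and each additional word costs a factor of $\log\log(1/\varepsilon)$.

**Theorem 12.** *Fix $s\ge1$ and $\alpha>0$. For documents that are uniform on $s$ words, with unrestricted $d$, the worst-case JS coreset size as $\varepsilon\to0$ is*
$$\Theta\Big(\frac1\varepsilon\log\frac1\varepsilon\,\Big(\log\log\frac1\varepsilon\Big)^{s-1}\Big).$$
*This holds both with and without weights.*

*Proof.* View each document as a set of $s$ words. By (1),
$$K(x,p)=2^{-\alpha}\prod_{i\in p}(1+y_i),\qquad y_i=e^{\alpha\kappa(x_i,1/s)}-1=\Theta(x_i\ln(e/x_i)).$$

*Lower bound.* Let $P$ contain all $n=N^s$ documents that take one word from each of $s$ groups of $N$ words. Suppose $Q$ omits at least half of them. Following Erdős [7], we find a box $I_1\times\dots\times I_s$ of omitted documents. For $s=1$, let $I_1$ be the set of omitted words.

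For $s\ge2$, let $m=\lfloor(\frac12\log_2N)^{1/(s-1)}\rfloor$. Independently draw one word from the first group and $m$ words from each other group. By Jensen's inequality, applied once per group, all $m^{s-1}$ resulting documents are omitted with probability at least $2^{-m^{s-1}}\ge N^{-1/2}$. A word is repeated with probability at most $sm^2/N$. So for large $N$ there is such a box with $|I_1|\ge\sqrt N/2$ and $|I_2|=\dots=|I_s|=m$.

For $U\subset[s]$, let the query $x_U$ spread mass $1/s$ evenly over each $I_l$ with $l\in U$, and put the rest on a spare word. The sum $\sum_U(-1)^{s-|U|}K(x_U,p)$ vanishes for $p$ outside the box. Inside the box it is $\Omega(\prod_l\ln(e|I_l|)/|I_l|)$. Hence one of these $2^s$ queries has error $\Omega(\log n\,(\log\log n)^{s-1}/n)$, which proves the lower bound.

*Upper bound.* We use the theorem of Lovett and Meka [13]. Let $z\in[-1,1]^t$, let $v_j\in\mathbb R^t$, and let $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le t/16$. Then some $z'\in[-1,1]^t$ has at least half of its entries in $\{\pm1\}$ and satisfies $|\langle z'-z,v_j\rangle|\le\lambda_j\|v_j\|$ for all $j$.

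For a fractional coloring $z$ and a set $S$ of words, let $F_S=\sum_{p\supseteq S}z_p$. Consider a box $I=I_1\times\dots\times I_j$ of words of $P$, with $1\le j\le s$. Let $F(I)$ be the sum of $F_{\{i_1,\dots,i_j\}}$ over its tuples of distinct words. Let $m$ be its longest side, and let $M$ be the product of its other sides.

Start from $z=0$, and repeatedly apply the theorem to the $t$ documents that are still fractional, with two kinds of constraints.

- As in Beck and Fiala [3], freeze $F_S$ (take $\lambda=0$) whenever $S$ lies in more than $2^{s+5}$ fractional documents. There are at most $t/32$ such sets.
- For each box, constrain the part of $F(I)$ that comes from unfrozen sets. Its coefficient vector has nonnegative entries of size $O(1)$ that sum to $O(mM)$, so its norm is $O(\sqrt{mM})$. There are $n^{O(m)}$ boxes with longest side $m$. Hence taking $\lambda=C\sqrt{m\log n}$ makes all boxes together contribute at most $1/32$.

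After $O(\log n)$ rounds we have a coloring with $|F_S|=O(1)$ for all $S$, and
$$|F(I)|=O\big(\min\{mM,\ m\sqrt M\log^{3/2}n\}\big).\tag{11}$$
Since $|F_\emptyset|=O(1)$, balancing this coloring adds only $O(1)$ to its discrepancy.

Next, $y$ is a nonnegative combination, of total weight $O(1)$, of vectors $\frac{\ln(e|J|)}{|J|}\mathbf 1_J$. To see this, let $J_h=\{i\mid2^{-h-1}<x_i\le2^{-h}\}$. On $J_h$, the vector $y$ is $O((h+1)2^{-h})$ times an average of indicator vectors of subsets. It therefore needs weight $O((h+1)2^{-h}|J_h|/\ln(e|J_h|))$. This is $O(2^{-h}|J_h|)$ if $|J_h|\ge2^{h/2}$, and $O((h+1)2^{-h/2})$ otherwise. Both expressions sum to $O(1)$.

Expand $\sum_pz_p\prod_{i\in p}(1+y_i)$ by degree and substitute this combination into each multilinear term. By (11), the discrepancy is
$$O\Big(\log n\cdot\max_{M\ge1}\ \ln^{s-1}(eM)\,\min\big\{1,M^{-1/2}\log^{3/2}n\big\}\Big)=O\big(\log n\,(\log\log n)^{s-1}\big).$$
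Now apply (3). ∎

## 5 Conclusion

At constant bandwidth, the bound of Phillips and Tai for the two information kernels can be improved on arbitrary data with $d\le1/\varepsilon^2$ only by its logarithmic factor. For the Hellinger kernel this remains true on two-word documents. For the JS kernel, document length takes the place of vocabulary size, and the optimal size is $\Theta(\sqrt s\,\Lambda^{3/2}/\varepsilon)$.

Two ranges are settled only up to logarithmic factors. One is the transition between constant $s$ and $s=\Lambda$. The other is unbounded $\alpha$ with $\Lambda<\sqrt{\ln(1/\varepsilon)}$, where we do not know whether the extra term in Corollary 5 is needed. Our lower bounds, like that of [15], concern subsets of $P$.
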